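# A SHORT CONVERGENCE PROOF FOR PACE VIA THE LAST DELIVERED SNAPSHOT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

PACE trains model replicas with sparse, delayed parameter averaging and a shared momentum assist. Its main theorem gives the non-convex SGD rate, up to a clipping term, for an SGD variant of the method. The existing proof is long for two reasons. *a)* It controls worker disagreement through separate arguments for growth, contraction, and delay, and *b)* it estimates the assist in three places. We give a self-contained proof that avoids both. Measured from the *last snapshot whose average has been delivered*, the disagreement satisfies an exact identity with no delay residual. One induction bounds it at every step, and one standard descent inequality finishes the proof. The result is also stronger: it needs no bounded-gradient assumption, allows larger steps, and has no delay term.

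## 1 INTRODUCTION

In PACE (Anonymous, 2026), workers snapshot a random fraction $p$ of their coordinates every $R$ steps and receive the average $D\le R$ steps later. They also share a momentum vector, the *assist*, which shifts both the gradient query and the update. Theorem 1 of that paper bounds the average squared gradient at the mean of the workers when the local optimizer is SGD and the assist is clipped.

The theorem rests on two estimates. The *descent estimate* bounds the gradient in terms of worker disagreement. The *consensus estimate* bounds that disagreement and so turns the first estimate into a rate. Most of the work lies in the second, and we prove both.

The original consensus argument examines each average when it arrives. The workers have moved by then, so a residual remains, which is bounded using a bound on the gradients. We instead subtract the correction from the snapshot that produced it. The disagreement at any time is then a masked copy of an earlier disagreement plus at most $2R$ gradient increments. Steps taken during a transfer are treated like all other steps.

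**Contributions.** (i) We prove the consensus estimate from one identity and one inductive inequality. (ii) We recover the full convergence theorem, with explicit constants, by treating the assist as gradient bias. (iii) We remove the bounded-gradient assumption and the $\eta^2G^2D^2$ term over the whole range of delays covered by the original analysis.

## 2 RELATED WORK

**Sparse and delayed averaging.** The only earlier proof of the theorem that we know is in Appendix L of Anonymous (2026). Ajanthan et al. (2026) use the expected contraction $1-p$ of a random mask together with a step size proportional to $p$, and we use both ideas. The closest independent result is for LOSCAR-SGD (Maziane et al., 2026), which has the same delayed correction and also allows unequal worker speeds. It has no assist, assumes bounded second moments, and carries two auxiliary parameters in its bound.

Table 1: Scope of the closest non-convex analyses.

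| Analysis | Delayed sparse averaging | Assist | No gradient bound |
|---|---|---|---|
| Koloskova et al. (2020) | ✗ | ✗ | ✓ |
| Maziane et al. (2026) | ✓ | ✗ | ✗ |
| Anonymous (2026) | ✓ | ✓ | ✗ |
| This paper | ✓ | ✓ | ✓ |

**Consensus estimates.** Looking back up to two communication periods is a device of Koloskova et al. (2020), and Zhou & Pu (2026) use such a window for overlapped gossip. Koloskova et al. allow heterogeneous data. They derive a recursion for the squared error and unroll it in a further lemma. Koneputugodage et al. (2026) obtain a uniform bound using non-expansiveness of the gradient step, which can fail without convexity. Our other tools are also established: see Michelusi (2026) for the triangle inequality in root-mean-square norm, and Patel et al. (2026, Appendix B.2) for centering in place of pairwise comparison. Our contribution is to combine these tools at the delivered snapshot, where a constant bound reproduces itself and nothing has to be unrolled.

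**Biased gradients.** Our descent step is the biased-SGD argument of Ajalloeian & Stich (2020, Lemma 1), applied to the mean iterate as in Stich (2019). We claim no novelty for that argument, and we write it out in full.

## 3 PROBLEM SETTING

There are $N$ workers, all starting at the same point $\theta_0\in\mathbb R^d$. A bar denotes the mean over workers, so $\bar\theta_t=\frac1N\sum_r\theta_{r,t}$. Snapshots are taken every $R$ steps, the first at a time in $\{0,\dots,R\}$. The snapshot at time $s$ has a shared diagonal $0/1$ mask $P_s$ and is *delivered* at time $s+D$, where $1\le D\le R$. PACE-SGD is the iteration

$$
\theta_{r,t+1}=\theta_{r,t}-\eta g_{r,t}+q_t+c_{r,t+1},
\qquad
c_{r,t}=\begin{cases}P_s(\bar\theta_s-\theta_{r,s})&\text{if snapshot $s$ is delivered at $t$,}\\ 0&\text{otherwise.}\end{cases}
\tag{1}
$$

Let $\mathcal F_t$ be the history before the minibatches of step $t$ are drawn, including the masks $P_s$ with $s\le t$. Write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$. We assume the following.

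- **(H1) Objective.** The gradient $\nabla f$ is $L$-Lipschitz, and $f\ge f^\star$.
- **(H2) Noise.** Given $\mathcal F_t$, the errors $\xi_{r,t}=g_{r,t}-\nabla f(\theta_{r,t}+q_t)$ are independent across workers, with $\mathbb E_t\xi_{r,t}=0$ and $\mathbb E_t\|\xi_{r,t}\|^2\le\sigma^2/B$.
- **(H3) Masks.** $P_s$ is independent of the parameters being snapshotted and selects each coordinate with probability $p\in(0,1]$.
- **(H4) Assist.** The vector $q_t$ is $\mathcal F_t$-measurable and common to all workers. It satisfies $\|q_t\|\le\kappa_t\eta G$ for deterministic $\kappa_t$ and $G$.

Anonymous (2026) refers to its assumptions by label without listing them, so we have stated them as its Appendix L uses them. That appendix also assumes $\mathbb E\|g_{r,t}\|^2\le G^2$ and independence between the coordinates of a mask. We need neither, and here $G$ only sets the clipping scale. Since $\nabla f$ grows at most linearly, the iterates are square integrable and all expectations below are finite.

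## 4 METHOD

### 4.1 A norm on the fleet

For a random tuple $x=(x_1,\dots,x_N)$ of vectors, define

$$
\|x\|_{\rm rms}^2=\frac1N\sum_r\mathbb E\|x_r\|^2,\qquad (\Pi x)_r=x_r-\bar x .
$$

This is a Hilbert norm. The centering map $\Pi$ is an orthogonal projection, so it does not increase the norm, and it removes any vector common to all workers. The disagreement is $e_t=\Pi\theta_t$, and the consensus error is $\Xi_t=\|e_t\|_{\rm rms}^2$.

### 4.2 One decomposition of the gradient

Put $\delta_{r,t}=\nabla f(\theta_{r,t}+q_t)-\nabla f(\bar\theta_t+q_t)$. By (H1),

$$
g_{r,t}=\nabla f(\bar\theta_t+q_t)+\delta_{r,t}+\xi_{r,t},
\qquad \|\delta_t\|_{\rm rms}\le L\sqrt{\Xi_t}.
\tag{2}
$$

We substitute (2) into (1). Centering the result gives the consensus estimate, and averaging it gives the descent estimate.

## 5 ANALYSIS

We state the two results here and prove them in Appendix A. Both assume (H1)–(H4).

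**Proposition 1 (Consensus error).** *If $0<\eta\le p/(8LR)$, then for every $t\ge0$,*

$$
\Xi_t\le 4\eta^2\,\frac{\sigma^2}{B}\,\frac Rp .
$$

**Theorem 1 (Convergence).** *Let $\Delta=f(\theta_0)-f^\star$, and define the time averages $\bar\Xi=\frac1T\sum_{t<T}\Xi_t$ and $\bar\kappa_T^2=\frac1T\sum_{t<T}\kappa_t^2$. If $0<\eta\le1/L$, then*

$$
\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(\bar\theta_t)\|^2
\le\frac{2\Delta}{\eta T}+\frac{L\eta\sigma^2}{NB}+2L^2\bar\Xi+8G^2\bar\kappa_T^2 .
\tag{3}
$$

*In particular, for $\eta=\min\{\sqrt{NB/T},\,p/(8LR)\}$,*

$$
\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(\bar\theta_t)\|^2
\le\frac{2\Delta+L\sigma^2}{\sqrt{NBT}}+\frac{8LR\,(2\Delta+NL\sigma^2)}{pT}+8G^2\bar\kappa_T^2 .
\tag{4}
$$

Inequality (3) is Eq. (9) of Anonymous (2026) with $C=8$, and (4) is the rate in its Remark 6. A clipping schedule $\kappa_t=O((t+1)^{-1/4})$ gives $O(T^{-1/2})$. If $\bar\kappa_T^2=O(1/\sqrt{NBT})$, the leading term has linear speedup in $NB$.

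## 6 COMPARISON

Table 2 compares the two complete arguments. The original occupies Appendices L.1, L.2, L.4, and L.5 of Anonymous (2026).

Table 2: Steps and conclusions of the two proofs.

| | Original proof | This proof |
|---|---|---|
| Delay | Residual lemma using pairwise differences and a gradient bound | No separate step |
| Growth between exchanges | Tuned Young inequality, iteration over a window, two exponential estimates | Triangle inequality |
| Uniform bound | Window recursion, its fixed point, then interior times | One induction over all times |
| Assist | Estimated in three terms | One bias vector |
| Step size for descent | $\eta\le 1/(8L)$ | $\eta\le 1/L$ |
| Step size for consensus | $\eta\le p/(16LR)$ | $\eta\le p/(8LR)$ |
| Consensus bound | $4\eta^2\sigma^2R/(Bp)+8\eta^2G^2D^2$ at window boundaries | $4\eta^2\sigma^2R/(Bp)$ at every step |

## 7 CONCLUSION

When transfers do not overlap one another, a delayed correction can be charged to its own snapshot. The convergence of PACE-SGD then follows from a short induction and the usual descent step for biased gradients. Like the original theorem, our result concerns SGD with equal worker weights and a common clipped additive assist. It does not cover AdamW or the norm-preserving assist, and it does not show that the assist accelerates training.

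## 8 AI USE STATEMENT

An AI system developed the argument and wrote this paper. The proofs have not been checked in a proof assistant.

## A PROOFS FOR SECTION 5

### A.1 Proof of Proposition 1 (consensus error)

*Proof.* Define $K\ge0$ by $K^2=4\eta^2\sigma^2R/(Bp)$. We show $\sqrt{\Xi_t}\le K$ by strong induction, starting from $e_0=0$.

Fix $t\ge1$, and let $s$ be the last snapshot delivered by time $t$. The next one has not arrived, so $1\le t-s<R+D\le2R$. The previous one arrived by time $s$, because $D\le R$. Hence the only correction made in $(s,t]$ is $-P_se_s$. Summing (1) from $s$ to $t-1$, substituting (2), and centering gives

$$
e_t=\Big[(I-P_s)e_s-\eta\sum_{j=s}^{t-1}\Pi\xi_j\Big]-\eta\sum_{j=s}^{t-1}\Pi\delta_j .
\tag{5}
$$

If nothing has been delivered yet, then $t\le 2R$ and (5) holds with $s=0$ and first term zero.

The terms inside the bracket are mutually orthogonal, since $\mathbb E_j\Pi\xi_j=0$ and every term preceding $\Pi\xi_j$ is $\mathcal F_j$-measurable. By (H3), each coordinate of $e_s$ survives with probability $1-p$, independently of its value, so $\|(I-P_s)e_s\|_{\rm rms}^2=(1-p)\Xi_s$. Apply Pythagoras to the bracket and the triangle inequality to the rest. With (H2), (2), and the induction hypothesis, this gives

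$$
\sqrt{\Xi_t}\le\sqrt{(1-p)K^2+2R\eta^2\sigma^2/B}+2R\eta LK
\le\Big(\sqrt{1-\tfrac p2}+\tfrac p4\Big)K\le K .
$$

The last two steps use $2R\eta^2\sigma^2/B=pK^2/2$, $\;2R\eta L\le p/4$, and $\sqrt{1-p/2}\le1-p/4$. □

*Remark 1 (Sharpness).* Take $f\equiv0$ and noise of variance exactly $\sigma^2/B$. At snapshot times, (5) gives $\Xi_{s+R}=(1-p)\Xi_s+(1-\frac1N)R\eta^2\sigma^2/B$. The limit is $(1-\frac1N)\eta^2\sigma^2R/(Bp)$, so for $N\ge2$ the proposition is sharp up to an absolute constant.

*Remark 2 (Zero delay).* If $D=0$, a snapshot is the state just before its own correction. List these states together with the iterates in chronological order. Each state after the first satisfies (5), with $e_s$ the disagreement of the last delivered snapshot, so the same induction applies along the list.

### A.2 Proof of Theorem 1 (convergence)

*Proof.* The corrections in (1) sum to zero over the workers. Averaging (1) and using (2) therefore gives

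$$
\bar\theta_{t+1}=\bar\theta_t-\eta(v_t+\bar\xi_t),
\qquad v_t=\nabla f(\bar\theta_t+q_t)+\bar\delta_t-q_t/\eta .
$$

Here $v_t$ is $\mathcal F_t$-measurable, while $\mathbb E_t\bar\xi_t=0$ and $\mathbb E_t\|\bar\xi_t\|^2\le\sigma^2/(NB)$ by (H2). Write $h_t=\nabla f(\bar\theta_t)$. The smoothness inequality $f(x+u)\le f(x)+\langle\nabla f(x),u\rangle+\frac L2\|u\|^2$ and $\eta L\le1$ yield

$$
\frac2\eta\Big(\mathbb E_tf(\bar\theta_{t+1})-f(\bar\theta_t)\Big)
\le-2\langle h_t,v_t\rangle+\|v_t\|^2+\frac{L\eta\sigma^2}{NB}
=-\|h_t\|^2+\|v_t-h_t\|^2+\frac{L\eta\sigma^2}{NB}.
$$

By (H1) and (H4),

$$
\|v_t-h_t\|\le\|\bar\delta_t\|+(L+1/\eta)\|q_t\|\le\|\bar\delta_t\|+2\kappa_tG .
$$

Also $\mathbb E\|\bar\delta_t\|^2\le\|\delta_t\|_{\rm rms}^2\le L^2\Xi_t$. Taking expectations and using $(a+b)^2\le2a^2+2b^2$, we obtain

$$
\mathbb E\|h_t\|^2\le\frac2\eta\,\mathbb E\big[f(\bar\theta_t)-f(\bar\theta_{t+1})\big]+\frac{L\eta\sigma^2}{NB}+2L^2\Xi_t+8G^2\kappa_t^2 .
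\tag{6}
$$

Averaging over $0\le t<T$ and using $f\ge f^\star$ proves (3). For (4), insert Proposition 1 into (3), then use $\eta\le\sqrt{NB/T}$ and $1/\eta\le\sqrt{T/(NB)}+8LR/p$. □

*Remark 3 (Scope and indexing).* The proof of (3) uses only that the corrections sum to zero. It therefore holds for any masks and delays, and for equal-weight averaging within any participating subset. Anonymous (2026) displays its averages over $1\le t\le T$. To obtain that form, sum (6) over $0\le t\le T$ and drop $\mathbb E\|h_0\|^2$. We have $\Xi_0=0$, and we may take $\kappa_0=0$ because PACE's buffer starts at zero. The only change is a factor $(T+1)/T\le2$ on the noise term, so $C=8$ still suffices.

*Remark 4 (Decreasing steps).* As in the original proof, the step size above is constant within a run and diminishes with $T$. The argument also allows a nonincreasing schedule $\eta_t$, with $\eta_t$ replacing $\eta$ in (1) and (H4). Following Koloskova et al. (2020), require slow decay: $\eta_s\le(1+p/8)\eta_t$ whenever $0\le t-s\le2R$. Suppose also that $\eta_0\le p/(16LR)$, and set $K_t^2=4\eta_t^2\sigma^2R/(Bp)$. The inductive step becomes

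$$
\sqrt{\Xi_t}\le\Big(\sqrt{1-\tfrac p2}+\tfrac p8\Big)K_s\le\Big(1-\tfrac p8\Big)K_s\le K_t .
$$

Inequality (6) holds with $\eta_t$ in place of $\eta$. Multiplying it by $\eta_t$ and summing gives the step-size-weighted form of (3).
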